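# MSS: Linear Convergence of Byzantine Edge Learning With Any Honest Majority and Any Finite Relative Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge learning collects gradients from mobile devices, so the Byzantine devices can change in every round. Suppose that the edge costs are smooth and strongly convex with condition number κ and a common minimizer. Suppose also that fault-free gradients are independent and unbiased, with variance at most σ² times the squared norm of the true gradient. In this model, CRACAU converges linearly if σ² < 1/m and less than a fraction 1/(4.12κ) of the m devices at each edge server are Byzantine. For large σ, later analyses of robust aggregation need a fraction O(1/σ²). This article determines the exact tolerance. For every known finite σ and κ, linear convergence in mean square is possible if and only if one edge server has a fault-free majority. Our algorithm, MSS, attains this at a dimension-free rate. For fixed device counts and noise level, it halves the error in a number of rounds that is quasi-polynomial in κ. High noise has an unavoidable price. For identical edge servers and a fixed Byzantine fraction below 1/2, we find the exact exponential growth rate of the round complexity in m. It is positive precisely above the fraction 1/(2+σ²). In fixed dimension d, with faults at every edge server and large enough σ, the complexity is κ^d up to logarithmic factors.**

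***Index Terms*—Byzantine fault tolerance, edge computing, federated learning, lower bounds, stochastic gradient descent (SGD).**

## I. Introduction

Industrial systems increasingly train machine learning (ML) models on data that stay on sensors, phones, and vehicles. In the three-level architecture, these devices report gradients to nearby edge servers, which report to a cloud server. A passing device may contribute one small batch and never return. Its gradient can be very noisy, and no server can keep a record of its behavior.

*Byzantine ML at the edge:* Du *et al.* [1] proposed CRACAU for this setting. Edge server $j$ receives $m_j$ gradients per round, of which at most $f_j$ are Byzantine. The edge costs are smooth and strongly convex with condition number $\kappa$, and they share a minimizer. Fault-free gradients are independent and unbiased, with relative variance at most $\sigma^2$. The main result of [1] is linear convergence in mean square when

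$$\sigma^2<\frac1{m_j}\quad\text{and}\quad \frac{f_j}{m_j}<\frac{1}{4.12\,\kappa}\qquad\text{for all } j. \tag{1}$$

Later aggregation rules remove $\kappa$ from the tolerated fraction, but that fraction still vanishes as the noise grows [5]–[7].

*Measuring instead of aggregating:* We keep the other assumptions of [1] and replace (1) by the condition $f_j<m_j/2$ for one $j$. Byzantine devices can add reports, but they cannot erase the fault-free ones. With positive probability, all fault-free reports in a round have norm at least half that of the true gradient. Such rounds reveal the gradient norm within a constant factor, even when its direction stays hidden. Our algorithm, *MSS* (measure–search–select), uses this measurement to check candidate models that were computed from unverified reports.

*Contributions:* Let $T^*$ be the number of rounds needed to halve the mean squared distance to the optimum. Under the assumptions above, with the problem parameters known, we prove the following.

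1) For every finite $\sigma$ and $\kappa$, $T^*$ is finite if and only if $f_j<m_j/2$ for some $j$. The Byzantine set may change in every round.
2) In that case, $T^*$ has an upper bound that does not depend on the dimension. For fixed $m_j$, $f_j$, and $\sigma$, it is quasi-polynomial in $\kappa$ (Theorem 1).
3) We give lower bounds for all algorithms (Theorem 2). For identical edge servers, they match the upper bounds in the exponential growth rate in $m$. In fixed dimension at high noise, with faults at every edge server, they match up to logarithmic factors in $\kappa$ (Corollary 1).

Section II reviews related work, and Section III describes the model. Section IV presents MSS, and Section V proves its convergence. Section VI gives the lower bounds, and Section VII concludes.

## II. State of the Art

Table I compares the closest results. There, $B$ is the relative dissimilarity of the fault-free gradients, which plays the role of $\sigma$.

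**TABLE I: MSS and Closely Related Work**

| Name | Byzantine set | Noise | Tolerated fraction | Convergence |
|---|---|---|---|---|
| CRACAU [1] | changing | relative, $\sigma^2<1/m$ | $<1/(4.12\kappa)$ | linear |
| Bucketing with momentum [5] | fixed | additive and relative | $O(1/B^2)$ | sublinear |
| Robust gradient descent [6], [7] | fixed, but the rule is memoryless | relative | at best $1/(2+B^2)$ | linear |
| LiD-FL [9] (needs loss values) | fixed | additive | $<1$, returns a list | to a neighborhood |
| MSS | changing | relative, any finite $\sigma$ | $<1/2$ at one edge server | linear |

### A. Byzantine-Tolerant ML

The filter in [1] descends from the norm-based filter of Gupta and Vaidya [2]. Coordinate-wise medians and trimmed means were analyzed in [3]. Karimireddy *et al.* [4] suppress noise by worker momentum, which needs persistent identities. They also observe that additive noise prevents convergence when the Byzantine set changes in every round. Dorfman *et al.* [8] tolerate a limited number of changes by requesting batches of varying size.

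For relative dissimilarity, the convergence result in [5] needs a Byzantine fraction $O(1/B^2)$. Allouah *et al.* [6] prove that $1/(2+B^2)$ is a breakdown point when an additive dissimilarity is also present. Gaucher *et al.* [7] treat a robust aggregate as an inexact gradient and obtain accelerated methods. Their reduction needs a relative error below one, which again keeps the fraction below $1/(2+B^2)$.

To our knowledge, no earlier result gives convergence for every honest majority and every $\sigma$ with a changing Byzantine set. Our theorem does not conflict with [4] or [6], because our noise has no additive part.

### B. List-Based ML

Keeping several candidates, one of which is good, is the idea of list-decodable learning [10]. It was applied to stochastic optimization in [11]. The work closest to our algorithm is LiD-FL [9], which trusts a randomly sampled client and then votes using estimates of the loss. We borrow its random trust step. Loss values are unavailable in the model of [1], so we select by gradient norms instead.

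We also use the standard analysis of SGD under relative noise [12], the classical projected subgradient step, and a hidden-minimizer argument in the style of [13]. Lemma 5 is in the spirit of exact thinning [14] and of simulations between statistical adversaries [15].

## III. Preliminaries

### A. SGD in Edge Computing

There are $n$ edge servers with costs $Q_j:\mathbb R^d\to\mathbb R$. The goal is the minimizer $\theta^*$ of $\sum_jQ_j$. In synchronous round $t$, the cloud server broadcasts a *probe* $x^t$. Edge server $j$ then receives $m_j$ *reports*. A fault-free report is a stochastic gradient of $Q_j$ at $x^t$. The probe need not be the cloud server's current estimate of $\theta^*$.

### B. Fault Model

All servers are fault-free. In each round, the adversary chooses at most $f_j$ workers at edge server $j$. The other workers then compute their gradients. The adversary sees these gradients and chooses its own reports. It knows the algorithm and the whole past, but not future coin tosses.

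By counting some fault-free workers as Byzantine in advance, we may assume that exactly $f_j$ workers are Byzantine.

### C. Round Complexity

Let $T^*$ be the least $T$ for which some $T$-round algorithm maps every starting point $\theta$ to a point $\theta^+$ with

$$\mathbb E\|\theta^+-\theta^*\|^2\le\tfrac12\|\theta-\theta^*\|^2 . \tag{2}$$

This must hold against every adversary, on every instance that satisfies the assumptions in Section V-A. Repeating such an *epoch* gives linear convergence. Table II lists the main notation.

**TABLE II: Notation**

| Symbol | Meaning |
|---|---|
| $\mu,\ L,\ \kappa=L/\mu$ | strong convexity, smoothness, condition number |
| $\sigma^2,\ \nu=1+\sigma^2$ | relative variance, relative second moment |
| $Q,\ m,\ f$ | cost, reports, and faults at the chosen edge server |
| $h=m-f,\ r=f/m$ | fault-free reports, Byzantine fraction |
| $\mathbb B(x,R),\ \Pi_X$ | closed Euclidean ball, projection onto $X$ |

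## IV. Proposed Algorithm: MSS

MSS uses one edge server with $f<m/2$. Fix an integer $1\le k\le m-2f$ and a number $0<\tau<1$. Define

$$p=\Pr\Big[\mathrm{Bin}\Big(h,\tfrac{(1-\tau)^2}{\nu}\Big)\ge f+k\Big],\qquad C=\frac{\sqrt\nu}{\tau}\left(\frac{23}{p}\binom hk\right)^{\frac1{2k}}. \tag{3}$$

Then $p>0$ because $f+k\le h$, and $C\ge\sqrt\nu\ge1$. Put $\Lambda=\ln(8C\kappa)$ and $\delta=(8C\kappa)^{-4}$. The default choice is $k=m-2f$ and $\tau=1/2$. It gives

$$p=(4\nu)^{-h},\qquad C^2\le92\,\nu\,(8\nu)^{(1-r)/(1-2r)} . \tag{4}$$

An integer $w\ge4$, fixed in Section V-C, controls the failure probability.

### A. MSS: Description

*1) Primitives:* The servers use three routines.

- **Pick**$(y)$ runs one round with probe $y$. After all reports arrive, the edge server forwards one of them, chosen uniformly at random.
- **Norm**$(y)$ runs $W=\lceil2w/p\rceil$ rounds with probe $y$. In each round, the edge server forwards the $(f+k)$th largest norm among the reports. The result $N(y)$ is the $w$th largest of these $W$ numbers, divided by $\tau$. The call is *correct* if $\|\nabla Q(y)\|\le N(y)\le C\|\nabla Q(y)\|$.
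- **Guess**$(y)$ has an accuracy parameter $\alpha$. Put $i_0=\lceil2\nu/\alpha^2\rceil$ and $b=2^{i_0+1}w$. The routine returns $b$ vectors, each the average of $i_0$ fresh calls to Pick$(y)$. The call is *correct* if one of them is within $\alpha\|\nabla Q(y)\|$ of $\nabla Q(y)$.

**Algorithm 1: One epoch of MSS, starting from $\theta$.**

1. *Measure:* Set $\hat G=N(\theta)$. If $\hat G=0$, return $\theta$.
2. *Search:* Produce candidates by one of the three searches below.
3. *Select:* Discard the candidates outside $\mathbb B(\theta,2\hat G/\mu)$, and add $\theta$. Call Norm on each remaining point, and return one with the smallest result.

*2) SGD search:* Put

$$s=\lceil\nu\kappa\ln(8C^2\kappa^3)\rceil,\qquad J=\lceil2(1-r)^{-s}\ln(2/\delta)\rceil .$$

Run $J$ trials. Each starts at $\theta$ and takes $s$ steps $x\leftarrow x-\mathrm{Pick}(x)/(\nu L)$. The endpoints are the candidates.

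*3) Net search:* Start with $(x,G)=(\theta,\hat G)$. Repeat the following pass $\lceil\log_2(2C^2\kappa^2)\rceil$ times, stopping early if $G=0$. Take a $G/(2CL)$-net of $\mathbb B(x,G/\mu)$ with at most $(1+4C\kappa)^d$ points, and call Norm on each point. Replace $(x,G)$ by the point with the smallest result and that result. The final $x$ is the candidate.

*4) Walk search:* The recursive routine Walk$(x,R,G)$ tries to descend from $x$ with slope about $G$ over a distance $R$. It returns a *long list* $\mathcal V$ of possible stopping points and a *short list* $\mathcal S$ of possible endpoints. The candidates are the long list of Walk$(\theta,R,G)$ with

$$G=\frac{\hat G}{4C^2\kappa^2},\qquad R=\frac{2\hat G^2}{\mu G}. \tag{5}$$

The *level* of a call is the least integer $\ell\ge0$ with $LR\le2^\ell G$. The call (5) has level $\bar\ell=\lceil\log_2(32C^4\kappa^5)\rceil$. All levels use the same constants:

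$$\epsilon=\frac1{2\bar\ell},\qquad M=640C,\qquad I=\Big\lceil202C\ln\Big(1+\frac{2M}{\epsilon}\Big)\Big\rceil,\qquad \Gamma_i=2^{i+2}M,$$

$$K=2C\Gamma_I,\qquad \alpha=\frac{\epsilon}{64K},\qquad \eta=\frac{\epsilon}{64K^2},\qquad H=\Big\lceil\frac4{\alpha^2}\Big\rceil+1 .$$

Algorithm 2 is written for $R=G=1$. A general call first replaces $Q$ by $y\mapsto Q(Ry)/(GR)$, which measures lengths in units of $R$ and gradients in units of $G$. Let $\chi(y)=\max(\|y-x\|-1,0)$, and let $\chi'(y)$ be a subgradient of $\chi$ at $y$. Note that $\|\chi'(y)\|\le1$.

**Algorithm 2: Walk$(x,1,1)$.**

At level 0, return $\mathcal V=\{x\}$ and $\mathcal S=\{x-g/\|g\|:\ 0\ne g\in\mathrm{Guess}(x)\}$. At higher levels, proceed as follows.

1. Let $(\mathcal V_1,\mathcal S_1)=\mathrm{Walk}(x,\frac12,1)$. Let $\mathcal V_2$ and $\mathcal S_2$ be the unions of the long and short lists of $\mathrm{Walk}(y,\frac12,1)$ over $y\in\mathcal S_1$.
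2. Let $(\mathcal V_3,\mathcal S_3)=\mathrm{Walk}(x,1,2)$. Let $\mathcal V_4$ be the union of the long lists of $\mathrm{Walk}(y,1,32)$ over $y\in\mathcal S_2$.
3. Let $\mathcal Y=\{y\in\mathcal V_3\cup\mathcal V_4:\ \|y-x\|\le2,\ N(y)\le64C\}$. Let $X$ be its convex hull, and set $\mathcal P=\emptyset$.
4. If $\mathcal Y\neq\emptyset$, grow a tree whose root is any point of $\mathcal Y$. At each node $z$ of depth less than $H$, set $\mathcal Z_{I+1}=\{z\}$, and do the following for $i=I,\dots,0$.
   - Let $\mathcal Z_i$ be the union of the long lists of $\mathrm{Walk}(y,1,\Gamma_i)$ over $y\in\mathcal Z_{i+1}$.
   - Among the points $y\in\mathcal Z_i$ with $N(y)\le2C\Gamma_i$, let $\hat y_i$ be one nearest to $z$. If there is none, go to the next $i$.
   - Add the projection of $\hat y_i$ onto $\mathbb B(x,1)$ to $\mathcal P$.
   - For each $g\in\mathrm{Guess}(\hat y_i)$, give $z$ the child $\Pi_X\big(z-\eta(g+\chi'(z))\big)$.
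5. Return $\mathcal V=\mathcal V_1\cup\mathcal V_2$ and $\mathcal S=\mathcal S_3\cup\mathcal P$.

Every recursive call has a lower level. Step 1 may square the size of the short list. Step 4 compresses it again, because the size of the tree does not depend on $|\mathcal Y|$.

### B. Properties

Workers behave exactly as in [1]. Each sends one gradient, keeps no state, and shares no data. In each round, the edge server does $O(md)$ work and forwards one vector or one number. The lists and projections are handled by the cloud server. We bound the number of rounds, not the computation at the cloud server.

### C. Discussion

MSS is meant for noise levels at which aggregation fails. In the range $\sigma^2<1/m$ of (1), a standard median argument already gives a fast rate for all $1\le f<m/2$, as follows.

Let $\hat g$ be the coordinate-wise median of the reports, and let $a$ be the true gradient. Each coordinate of $\hat g$ has at least $c=\lceil m/2\rceil-f$ fault-free values on either side. Hence

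$$\mathbb E\|\hat g-a\|^2\le \frac{h\sigma^2}{c}\|a\|^2\le\frac34\|a\|^2,$$

since either $c\ge2$, or $c=1$ and $h/m\le3/4$. A step of size $1/L$ along $-\hat g$ multiplies the expected optimality gap by at most $1-1/(4\kappa)$. Thus $T^*=O(\kappa\ln2\kappa)$ in this range. We claim no novelty for this observation.

## V. Convergence Proof

### A. Assumptions

These are the assumptions of [1], with (1) removed. The parameters $\mu,L,\sigma,m_j,f_j$ are known to the algorithm.

*Assumption 1:* Each $Q_j$ is differentiable and $\mu$-strongly convex, and $\nabla Q_j$ is $L$-Lipschitz.

*Assumption 2:* The point $\theta^*$ minimizes every $Q_j$.

*Assumption 3:* Given the past and the Byzantine sets of round $t$, the fault-free reports are independent. Each such report $g$ at edge server $j$ satisfies

$$\mathbb Eg=\nabla Q_j(x^t),\qquad \mathbb E\|g-\nabla Q_j(x^t)\|^2\le\sigma^2\|\nabla Q_j(x^t)\|^2 .$$

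### B. Convergence Analysis

All probabilities for a call are conditional on the history before that call.

*Part A: The primitives.*

**Lemma 1.** Let $a=\nabla Q(y)$. For every $v\ge1$,

$$\Pr[N(y)<\|a\|]\le e^{-w/4},\qquad \Pr[N(y)>vC\|a\|]\le e^{-w}v^{-2w}.$$

*Proof:* If $a=0$, all fault-free reports vanish almost surely, and so does $N(y)$. Let $a\ne0$, and let $Z$ be the number forwarded in one round.

A fault-free report $g$ has $\mathbb E\|g\|\ge\|a\|$ and $\mathbb E\|g\|^2\le\nu\|a\|^2$. The Paley–Zygmund inequality gives $\Pr[\|g\|\ge\tau\|a\|]\ge(1-\tau)^2/\nu$. If $f+k$ fault-free reports have norm at least $\tau\|a\|$, then $Z\ge\tau\|a\|$, whatever the adversary sends. This has conditional probability at least $p$ in each round. The number of such rounds therefore stochastically dominates $\mathrm{Bin}(W,p)$, whose mean is at least $2w$. The Chernoff bound gives the first claim.

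If $Z>\tau vC\|a\|$, then at least $k$ fault-free norms exceed this value. By independence, Markov's inequality, and (3), this has conditional probability at most

$$\binom hk\Big(\frac{\nu}{\tau^2v^2C^2}\Big)^k=\frac{p}{23\,v^{2k}} .$$

We have $W\le3w/p$ and $3e^2<23$. So the probability that it occurs in some $w$ rounds is at most

$$\Big(\frac{eW}{w}\Big)^w\Big(\frac{p}{23\,v^{2k}}\Big)^w\le e^{-w}v^{-2w}.\qquad\blacksquare$$

Call a block of Pick rounds *clean* if every forwarded report is fault-free.

**Lemma 2.** A block of $i$ consecutive Pick rounds is clean with probability $(1-r)^i$. Given that it is clean, and given the earlier rounds, each forwarded report has the mean and variance bound of Assumption 3. A call to Guess is correct with probability at least $1-e^{-w}$.

*Proof:* The picked index is independent of everything before it, including the current reports. So each round is clean with probability exactly $1-r$, whatever happened earlier. Conditioning on later rounds being clean therefore does not change the law of the earlier rounds. Conditioning on the current round being clean makes the index uniform over the fault-free workers, independently of their reports. This proves the first two claims.

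In Guess, a block is clean with probability at least $2^{-i_0}$. In a clean block, the errors are martingale differences. Their average has mean square at most $\sigma^2\|\nabla Q(y)\|^2/i_0\le\alpha^2\|\nabla Q(y)\|^2/2$. By Markov's inequality, each block succeeds with conditional probability at least $2^{-i_0-1}$. All $b$ blocks fail with probability at most $e^{-w}$. ∎

*Part B: One epoch.* Put $D=\|\theta-\theta^*\|$. If $D=0$, the epoch returns $\theta$ almost surely, so assume $D>0$. Call an epoch *good* if all its Norm calls are correct and some candidate $y$ satisfies

$$\|y-\theta^*\|\le \frac{D}{2C\kappa}. \tag{6}$$

**Lemma 3.** If the epoch is good with probability at least $1-\delta$, then (2) holds.

*Proof:* In a good epoch, $\|y-\theta\|\le2D\le2\hat G/\mu$, so $y$ is not discarded. Therefore

$$\mu\|\theta^+-\theta^*\|\le\|\nabla Q(\theta^+)\|\le N(\theta^+)\le N(y)\le CL\|y-\theta^*\|\le\mu D/2 .$$

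In every epoch, $\|\theta^+-\theta^*\|\le D+2\hat G/\mu$. Lemma 1 and $w\ge4$ give

$$\mathbb E\hat G^4\le(CLD)^4\Big(1+\int_1^\infty4v^{-5}\,dv\Big)=2(CLD)^4 .$$

Thus $\mathbb E(D+2\hat G/\mu)^4\le(4C\kappa D)^4$. Applying the Cauchy–Schwarz inequality on the bad event, we obtain

$$\mathbb E\|\theta^+-\theta^*\|^2\le D^2/4+(4C\kappa D)^2\sqrt\delta=D^2/2.\qquad\blacksquare$$

*Part C: The walk.* Put $\gamma_\ell=1-\ell\epsilon$. Then $\frac12\le\gamma_\ell\le1$ for $0\le\ell\le\bar\ell$.

**Lemma 4.** Suppose that all Norm and Guess calls are correct. A call Walk$(x,R,G)$ of level $\ell\le\bar\ell$ has at least one of the following outcomes.

- *Stop:* Some $y\in\mathcal V\cap\mathbb B(x,R)$ has $\|\nabla Q(y)\|\le2G$ and $Q(y)\le Q(x)-\gamma_\ell G\|y-x\|$.
- *Progress:* Some $y\in\mathcal S\cap\mathbb B(x,R)$ has $Q(y)\le Q(x)-\gamma_\ell GR$.

*Proof:* Both outcomes are invariant under the rescaling, so let $R=G=1$. We use induction on $\ell$.

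At level 0, the smoothness constant is at most 1. If $\|\nabla Q(x)\|\le2$, then Stop holds with $y=x$. Otherwise, some guess $g$ satisfies

$$\langle\nabla Q(x),g/\|g\|\rangle\ge\sqrt{1-\alpha^2}\,\|\nabla Q(x)\|\ge\tfrac32 .$$

Then $Q(x-g/\|g\|)\le Q(x)-\frac32+\frac12$, which is Progress.

Let $\ell\ge1$. Every recursive call satisfies the lemma with $\gamma=\gamma_{\ell-1}$. Put $\Phi=Q+\chi$.

*Step 1: We may assume that $\mathcal Y$ contains a point $y^\circ$ with*

$$\|\nabla Q(y^\circ)\|\le64,\qquad \Phi(y^\circ)\le Q(x)-\gamma . \tag{7}$$

If the first half-length call stops, then Stop holds. Otherwise, it makes progress to some $y'\in\mathcal S_1$. If the call from $y'$ stops, then Stop holds by the triangle inequality. We may therefore assume that some $y''\in\mathcal S_2\cap\mathbb B(x,1)$ has $Q(y'')\le Q(x)-\gamma$.

If Walk$(x,1,2)$ makes progress, it lowers $Q$ by at least $2\gamma\ge1$. Then Progress holds through $\mathcal S_3$. Otherwise, some $x'\in\mathcal V_3\cap\mathbb B(x,1)$ has $\|\nabla Q(x')\|\le4$. If $Q(x')\le Q(x)-1$, take $y^\circ=x'$.

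In the remaining case, convexity gives $Q\ge Q(x')-12>Q(x)-13$ on $\mathbb B(x,2)$. So Walk$(y'',1,32)$ cannot make progress, which would lower $Q$ by at least 16. It stops at a point $y^\circ\in\mathcal V_4\cap\mathbb B(x,2)$ with $\|\nabla Q(y^\circ)\|\le64$ and $Q(y^\circ)\le Q(y'')-16\|y^\circ-y''\|$. Since $\chi(y^\circ)\le\|y^\circ-y''\|$, (7) holds. In both cases, $y^\circ$ passes the test that defines $\mathcal Y$.

*Step 2: Each node has a chain of stopping points.* Fix a node $z\in X$ of depth less than $H$. The points of $\mathcal Y$ lie in $\mathbb B(x,2)$ and have gradient norm at most $64C$. By convexity and (7),

$$Q(z)\le Q(y^\circ)+256C,\qquad Q\ge Q(y^\circ)-384\ \text{ on }\mathbb B(x,4). \tag{8}$$

In particular, $Q\ge Q(z)-M$ on $\mathbb B(x,4)$.

Set $y_{I+1}=z$. For $i=I,\dots,0$, we construct $y_i\in\mathcal Z_i\cap\mathbb B(z,1)$ with $Q(y_i)\le Q(z)$. Given $y_{i+1}$, the call Walk$(y_{i+1},1,\Gamma_i)$ cannot make progress. Progress would lower $Q$ by at least $\Gamma_i/2\ge2M$ inside $\mathbb B(x,4)$. So the call stops at some $y_i\in\mathcal Z_i\cap\mathbb B(x,4)$, and $\|\nabla Q(y_i)\|\le2\Gamma_i$. Define

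$$\Delta_i=Q(y_{i+1})-Q(y_i)\ge0,\qquad e_i=\sum_{l=i}^I2^{i-l}\Delta_l\le Q(z)-Q(y_i)\le M .$$

Stop gives $\|y_l-y_{l+1}\|\le2\Delta_l/\Gamma_l$ for every $l\ge i$. Summing, we obtain

$$\|y_i-z\|\le2e_i/\Gamma_i\le1,$$

which completes the construction.

The point $y_i$ passes the test that defines $\hat y_i$. Hence $\hat y_i$ exists, $\|\hat y_i-z\|\le2e_i/\Gamma_i$, and $\|\nabla Q(\hat y_i)\|\le2C\Gamma_i$. Both points have gradient norm at most $2C\Gamma_i$, so convexity gives $|Q(\hat y_i)-Q(y_i)|\le8Ce_i$.

Put $v_i=Q(y_i)+\chi(z)-\Phi(y^\circ)$ for $0\le i\le I+1$. By (8), $|v_i|\le M$. Since $\chi$ is convex and 1-Lipschitz, for $i\le I$ we have

$$\Phi(\hat y_i)-\Phi(y^\circ)\le v_i+9Ce_i \tag{9}$$

and

$$\begin{aligned}\langle\nabla Q(\hat y_i)+\chi'(z),\,z-y^\circ\rangle&\ge Q(\hat y_i)-Q(y^\circ)-4Ce_i+\chi(z)-\chi(y^\circ)\\&\ge v_i-12Ce_i .\end{aligned} \tag{10}$$

*Step 3: Some $i\le I$ satisfies $48Ce_i\le|v_i|+\epsilon$.* Suppose not. Put $e_{I+1}=0$ and $u_i=v_i+e_i/2$, so that $|u_i|\le2M$. For $i\le I$, the identity $e_i=\Delta_i+e_{i+1}/2$ gives $u_{i+1}-u_i=e_i/2$. Our supposition gives $|u_i|+\epsilon\le50Ce_i$. Therefore

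$$u_{i+1}-u_i\ge\frac{|u_i|+\epsilon}{100C},\qquad\text{and so}\qquad \int_{u_i}^{u_{i+1}}\frac{dt}{|t|+\epsilon}\ge\frac1{100C+1}\ge\frac1{101C}.$$

The sum of these $I+1$ integrals exceeds $2\ln(1+2M/\epsilon)$. That is the integral over all of $[-2M,2M]$, a contradiction.

*Step 4: The tree reaches a good point.* Take $i$ from Step 3. If $v_i\le\epsilon/2$, then (9) gives

$$\Phi(\hat y_i)\le\Phi(y^\circ)+\epsilon . \tag{11}$$

If $v_i>\epsilon/2$, the right side of (10) is at least $\epsilon/8$. Some guess $g$ is within $\alpha K=\epsilon/64$ of $\nabla Q(\hat y_i)$, and $\|z-y^\circ\|\le4$. The vector $c=g+\chi'(z)$ thus satisfies $\langle c,z-y^\circ\rangle\ge\epsilon/16$ and $\|c\|\le2K$. Since $y^\circ\in X$, the corresponding child $z'$ has

$$\|z'-y^\circ\|^2\le\|z-y^\circ\|^2-\frac{\eta\epsilon}{8}+4\eta^2K^2=\|z-y^\circ\|^2-4\alpha^2 .$$

The squared distance at the root is at most 16, and $4\alpha^2H>16$. So this cannot happen $H$ times in a row, and (11) holds at some node of depth less than $H$.

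By (7) and (11), $\Phi(\hat y_i)\le Q(x)-\gamma_\ell$. If $t=\|\hat y_i-x\|\le1$, this is Progress. If $t>1$, then

$$Q(\hat y_i)\le Q(x)-\gamma_\ell-(t-1)\le Q(x)-\gamma_\ell t .$$

By convexity, the projection of $\hat y_i$ onto $\mathbb B(x,1)$ gives Progress. ∎

### C. Convergence of MSS

**Theorem 1.** Let Assumptions 1–3 hold with any finite $\sigma$, and let some edge server have $f<m/2$. Against every adversary of Section III-B, after $i$ epochs MSS holds a point $\theta^{(i)}$ with

$$\mathbb E\|\theta^{(i)}-\theta^*\|^2\le2^{-i}\|\theta^{(0)}-\theta^*\|^2 .$$

For a suitable $w$, an epoch takes at most the following number of rounds:

- (a) $O\big(p^{-1}s^2(1-r)^{-s}\big)$ with the SGD search, where $s=\lceil\nu\kappa\ln(8C^2\kappa^3)\rceil$;
- (b) $O\big(p^{-1}d\Lambda^2(5C\kappa)^d\big)$ with the net search;
- (c) $p^{-1}\exp\big((C\Lambda)^{O(C)}\big)$ with the walk search.

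Here $p$ and $C$ are given by (3), $\Lambda=\ln(8C\kappa)$, and the implied constants are absolute.

Bounds (a) and (c) do not involve $d$. By (4), $C$ can be bounded in terms of $r$ and $\sigma$ alone. For fixed $r$ and $\sigma$, bound (c) is then $(4\nu)^{m-f}\exp\big((\ln8\kappa)^{O(1)}\big)$.

*Proof:* We verify the hypothesis of Lemma 3. Each call to Norm or Guess is incorrect with probability at most $2e^{-w/4}$. Each Norm call takes at most $3w/p$ rounds.

(a) In a clean trial, Lemma 2, smoothness, and strong convexity show that a step from $x$ to $x^+$ satisfies

$$\mathbb EQ(x^+)-Q(\theta^*)\le Q(x)-Q(\theta^*)-\frac{\|\nabla Q(x)\|^2}{2\nu L}\le\Big(1-\frac1{\nu\kappa}\Big)\big(Q(x)-Q(\theta^*)\big).$$

The endpoint $y$ of a clean trial therefore has

$$\mathbb E\|y-\theta^*\|^2\le\kappa e^{-s/(\nu\kappa)}D^2\le \frac{D^2}{8C^2\kappa^2}.$$

By Markov's inequality, each trial satisfies (6) with conditional probability at least $(1-r)^s/2$. All $J$ trials fail with probability at most $\delta/2$. There are at most $J+2$ Norm calls, so $w=\lceil4\ln(4(J+2)/\delta)\rceil=O(s)$ suffices. The number of rounds is at most $Js+(J+2)W$, which gives (a).

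(b) Suppose that all Norm calls are correct. In each pass, $G\ge\|\nabla Q(x)\|$, so $\theta^*\in\mathbb B(x,G/\mu)$. The net point nearest to $\theta^*$ has $N\le CL\cdot G/(2CL)=G/2$. Thus each pass at least halves $G$. Since $\hat G\le CLD$, at the end we have

$$\mu\|x-\theta^*\|\le\frac{\hat G}{2C^2\kappa^2}\le\frac{\mu D}{2C\kappa}, \tag{12}$$

which is (6). There are $O(\Lambda(5C\kappa)^d)$ Norm calls, so some $w=O(d\Lambda)$ suffices.

(c) Suppose that all calls are correct. Progress in the call (5) would lower $Q$ by at least $GR/2=\hat G^2/\mu$. This is impossible, because $Q(\theta)-Q(\theta^*)\le\hat G^2/(2\mu)$. By Lemma 4, some candidate $x$ has $\|\nabla Q(x)\|\le2G=\hat G/(2C^2\kappa^2)$. Hence (12) holds for it.

It remains to count the calls. The following bounds hold whether or not the calls are correct. The set $\mathcal P$ has at most

$$B_0=(I+1)\big(1+(I+1)b\big)^H$$

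points. By induction on the level, every short list has at most $B_1=(\bar\ell+1)B_0$ points. A second induction shows that a long list at level $\ell$ has at most $(1+B_1)^\ell$ points. Put $V=(1+B_1)^{\bar\ell}$. Then $|\mathcal Z_i|\le V^{I+1}$, so one execution of Algorithm 2 makes $V^{O(I)}$ direct calls to Walk, Norm, and Guess. The epoch makes $V^{O(I\bar\ell)}$ calls in total.

We have $\bar\ell=O(\Lambda)$ and $I=O(C\ln(C\Lambda))$, and hence $1/\alpha\le(C\Lambda)^{O(C)}$. Also $\ln b=O(\nu/\alpha^2)+\ln w$ and $\nu\le C^2$. So the total number of calls is at most $(2w)^A$, where $A$ does not depend on $w$ and $\Lambda\le A\le(C\Lambda)^{O(C)}$.

Take $w=\lceil c_0A^2\rceil$ for a large absolute constant $c_0$. Then $2e^{-w/4}(2w)^A\le\delta$. Each Norm or Guess call takes at most $\max(3w/p,\ i_0b)$ rounds, which gives (c). ∎

## VI. Performance Limits

The following bounds apply to every randomized algorithm, even one that sees all reports at all edge servers.

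### A. Masking the Noise

**Lemma 5.** Let $1\le f\le m$, and let $P_0$ be a probability measure. Let $\psi$ satisfy $\int\psi\,dP_0=0$ and $|\psi|\le\beta:=f/(3m)$. Suppose that fault-free reports are independent with density $1+\psi$ relative to $P_0$. Then an adversary with $f$ workers can make the $m$ reports exactly independent with law $P_0$.

*Proof:* Split the workers into $f$ nonempty groups of size at most $\lceil m/f\rceil$. We place one Byzantine worker in each group and treat the groups independently. A group of size $q$ has $(q-1)\beta\le1/3$.

For $S\subseteq\{1,\dots,q\}$, put $\psi_S=\prod_{l\in S}\psi(z_l)$. Define

$$\phi_i(z_1,\dots,z_q)=\prod_{l\ne i}\big(1+\psi(z_l)\big)-\sum_{S\ni i}\frac{q-|S|}{|S|}\,\psi_S .$$

These functions have three properties.

1) $\phi_i\ge(1-\beta)^{q-1}-(q-1)\beta(1+\beta)^{q-1}\ge\frac23-\frac13e^{1/3}>0$.
2) $\int\phi_i\,dP_0(z_i)=\prod_{l\ne i}(1+\psi(z_l))$, because $\psi$ has mean zero.
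3) $\sum_i\phi_i=q$, because each nonempty $S$ receives the coefficient $(q-|S|)-(q-|S|)=0$.

The adversary chooses $i$ uniformly and observes the other reports. It then draws $z_i$ with $P_0$-density $\phi_i/\prod_{l\ne i}(1+\psi(z_l))$, which is a density by 1) and 2). By 3), the joint density of the group relative to $P_0^{\otimes q}$ is $\frac1q\sum_i\phi_i=1$. ∎

### B. Lower Bounds

**Theorem 2.** Consider the class of instances given by Assumptions 1–3.

- (a) Let $p_j^*=\Pr[\mathrm{Bin}(m_j-f_j,1/\nu)>f_j]$. Then $T^*\ge1/(4\sum_jp_j^*)$. If $f_j\ge m_j/2$ for all $j$, no algorithm converges on all instances.
- (b) Let $r_0=\min_jf_j/m_j$ and $d_0=\min\{d,\lfloor r_0^2\nu/128\rfloor\}$. If $d_0\ge1$ and $\kappa>1$, then $T^*\ge(\kappa-1)^{d_0}/12$.

*Proof:* In both parts, all edge servers have the same cost, and the starting point is 0.

(a) Fix a unit vector $u$, and let $Q^\pm(x)=\frac\mu2\|x\mp u\|^2$. In instance $\pm$, a fault-free worker reports $\nu\nabla Q^\pm(x^t)$ with probability $1/\nu$, and 0 otherwise. Assumption 3 holds.

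In each round, at each edge server $j$, the adversary chooses its $f_j$ workers uniformly at random. It draws $Y\sim\mathrm{Bin}(m_j-f_j,1/\nu)$. A uniformly random set of $\min(Y,f_j)$ of its workers report $\nu\nabla Q^\mp(x^t)$, and the rest report 0.

Given the number of reports of each type, their arrangement is uniform. Let $Y_+$ and $Y_-$ be independent copies of $Y$. The counts of the $+$ and $-$ types are distributed as $(Y_+,\min(Y_-,f_j))$ in instance $+$. They are distributed as $(\min(Y_+,f_j),Y_-)$ in instance $-$. These pairs agree except with probability at most $2p_j^*$.

We can therefore couple $T$ rounds of the two executions so that they coincide with probability at least $1-2T\sum_jp_j^*$. Every point $z$ satisfies $\|z-u\|^2+\|z+u\|^2\ge2$. So the two mean squared errors sum to at least $2(1-2T\sum_jp_j^*)$. By (2), their sum is at most 1, which gives the bound.

If $f_j\ge m_j/2$ for all $j$, every $p_j^*$ is zero, and the two executions coincide forever. This last case is the classical honest-majority obstruction.

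(b) We may assume $d=d_0$. In a larger dimension, add the cost $\frac\mu2\|\cdot\|^2$ on the other coordinates, and let every worker report its gradient exactly.

Put $\rho=1/(L-\mu)$. For $\|u\|\le1/\mu$, define $Q_u$ by

$$\nabla Q_u(x)=\mu(x-u)+\frac{x-u}{\max(\rho,\|x-u\|)} .$$

The second term is the gradient of a convex Huber function, and it is $(L-\mu)$-Lipschitz. Thus $Q_u$ satisfies Assumption 1 and has minimizer $u$.

At a probe $x$ within distance $\rho$ of $u$, let all reports be exact. At any other probe, put $a=\nabla Q_u(x)$ and $\zeta=2+\mu\|x\|$. Then $\|a\|=1+\mu\|x-u\|$ lies in $[\zeta/3,\zeta]$. Let $P_0$ be the centered Gaussian law whose coordinates are independent with standard deviation $\lambda=3\zeta\sqrt{\pi/2}/r_0$. Fault-free reports have $P_0$-density $1+\psi$, where

$$\psi(z)=\frac{r_0\|a\|}{3\zeta}\,\mathrm{sign}\langle z,a\rangle .$$

Their mean is $a$. Since $\psi$ is odd, their second moment is

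$$d\lambda^2\le\frac{81\pi}{2}\cdot\frac{d\|a\|^2}{r_0^2}\le\nu\|a\|^2 .$$

So Assumption 3 holds. Since $|\psi|\le r_0/3$, Lemma 5 lets the adversary make all reports independent with law $P_0$. This law does not depend on $u$.

Draw $u$ uniformly from $\mathbb B(0,1/\mu)$. Consider a reference execution in which all reports always have law $P_0$. Its probes and its output $\hat\theta$ are independent of $u$. The true execution can be coupled to follow it until a probe falls within $\rho$ of $u$.

Let $U$ be the event that none of the $T$ reference probes is within $\rho$ of $u$ or of $-u$. Comparing volumes gives $\Pr[U^c]\le2T(\kappa-1)^{-d}$. The event $U$ is invariant under $u\mapsto-u$, so $\mathbb E[\langle\hat\theta,u\rangle\mathbf 1_U\mid\hat\theta]=0$. Therefore

$$\mathbb E\|\theta^+-u\|^2\ge\mathbb E\big[\|u\|^2\mathbf 1_U\big]\ge\mathbb E\|u\|^2-\frac{2T}{\mu^2(\kappa-1)^{d}} .$$

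By (2), the left side is at most $\frac12\mathbb E\|u\|^2$. Since $\mathbb E\|u\|^2\ge1/(3\mu^2)$, we obtain $T\ge(\kappa-1)^d/12$. ∎

### C. MSS Versus the Lower Bounds

For $x>q$, define $\mathrm{kl}^+(x,q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}$. For $x\le q$, set $\mathrm{kl}^+(x,q)=0$.

**Corollary 1.** Under Assumptions 1–3, the following hold.

1) $T^*<\infty$ if and only if $f_j<m_j/2$ for some $j$.
2) Fix $n$, $d$, $\kappa$, $\sigma>0$, and $0<r<1/2$. If $m_j=m$ and $f_j=\lfloor rm\rfloor$ for all $j$, then
$$\lim_{m\to\infty}\frac{\ln T^*}{m}=(1-r)\,\mathrm{kl}^+\Big(\frac r{1-r},\frac1{1+\sigma^2}\Big).$$
This limit is positive exactly when $r>1/(2+\sigma^2)$.
3) Fix all parameters except $\kappa$. Suppose that $f_j<m_j/2$ for some $j$, and that $d\le r_0^2\nu/128$. As $\kappa\to\infty$, we have $T^*=\Omega(\kappa^d)$ and $T^*=O(\kappa^d\ln^2\kappa)$.

*Proof:* Claim 1 combines Theorem 1 with Theorem 2(a). Claim 3 combines Theorem 1(b) with Theorem 2(b).

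For claim 2, we use the standard binomial estimate. For integers $0\le i\le h$ and $0<q<1$,

$$\frac{e^{-h\,\mathrm{kl}^+(i/h,q)}}{h+1}\le\Pr[\mathrm{Bin}(h,q)\ge i]\le e^{-h\,\mathrm{kl}^+(i/h,q)} .$$

The right inequality and Theorem 2(a) give the lower bound on the limit.

For the upper bound, take $k=\lceil\sqrt m\rceil$ and $\tau=1/m$, which is allowed for large $m$. Since $p\ge((1-\tau)^2/\nu)^m$, (3) gives $\ln C=O(\sqrt m)$. Hence $s=O(\sqrt m)$, and Theorem 1(a) gives $\ln T^*\le\ln(1/p)+O(\sqrt m)$. The left inequality and the continuity of $\mathrm{kl}^+$ complete the proof. ∎

## VII. Conclusion

For smooth, strongly convex edge costs with a common minimizer and independent, unbiased gradients with relative noise, one honest majority is necessary and sufficient for linear convergence. Neither the condition number nor the noise level limits the tolerated fraction. In this model, the fraction $1/(2+\sigma^2)$ marks the point at which the round complexity becomes exponential in the number of devices.

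These results describe what is possible. The constants of MSS are far too large for practical use at high noise. Two questions remain open: 1) whether, in unbounded dimension, the dependence on $\kappa$ is polynomial for each fixed $r$ and $\sigma$, where Theorem 2(b) shows that the degree would have to grow with $\sigma$; and 2) whether the same tolerance is attainable without knowing $\sigma$.
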